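# Branch-Free Soft Sorting, Ranking and Implicit Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many layers used in differentiable programming are defined by an equation or an optimization problem. They are evaluated by a solver that branches on the data, and differentiated by a separate rule. The soft sorting and ranking operators of Blondel et al. (2020) are a standard example. Their Euclidean versions can also be written as ReLU networks, but the classical formula for doing so has quadratic size. We construct a ReLU network of size $O(n\log n)$ and depth $O(\log^2 n)$ that computes them exactly on every real input. This size is optimal. The main tool is a binary search whose state is a continuous function of the data. It also gives two general results. The root of a shallow increasing network with few distinct slopes is computed by a network of nearly the same size. The projection onto any submodular base polytope of bounded treewidth is a network of near-linear size. In contrast, we show that weighted isotonic regression, which takes linear time with branching, requires rational networks of quadratic bit length.

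## 1. Introduction

Differentiable programs contain two kinds of layers. An **explicit** layer is a fixed graph of continuous elementary operations, which can be batched, compiled and differentiated mechanically. An **implicit** layer returns the solution of a problem, and needs a dedicated solver and differentiation rule. Its speed usually comes from conditionals, which let the solver discard most candidate solutions without examining them.

Soft sorting and ranking illustrate this trade-off. Blondel et al. (2020) compute them exactly in $O(n\log n)$ time with the pool adjacent violators (PAV) algorithm. Their PAV ran on a CPU, and at $n=100$ it lost to a quadratic explicit layer on a GPU. We ask whether the conditionals are needed at all.

Existing approaches give up at least one of exactness, near-linear cost and a fixed graph. The min-max formula for isotonic regression (Barlow et al., 1972) gives a network of size $O(n^2)$, the best bound we know of. Sander et al. (2023) use Dykstra iterations, which converge to the solution. Raikova (2026) obtains a fast GPU solver by merging convex hulls, with a dedicated backward pass. Relaxed sorting networks (Petersen et al., 2021) are explicit, but compute different operators.

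On the theoretical side, every continuous piecewise linear function is a ReLU network (Arora et al., 2018), even with two hidden layers (Brunck et al., 2026). These are results on representability and depth. Hertrich and Sering (2023) study the size needed to solve combinatorial problems without conditionals. They obtain $O(n^3)$ for the value of a minimum spanning tree and $O(n^2m^2)$ for maximum flow, far above the cost of branching algorithms.

The obstacle is that a network is continuous, so it cannot compute the outcome of a comparison. We get around it for comparisons with the unknown solution. When such a comparison is nearly tied, the solution has nearly been found. We can therefore make the remaining search interval shrink to a point at a tie, so that the two branches agree there. Our contributions are as follows.

- We build a continuous binary search, and use it to find the root of a sum of sorted hinge functions with a network of linear size (§3).
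- We obtain exact networks of size $O(n\log n)$ for isotonic regression, projection onto the permutahedron, and soft sorting and ranking (§4).
- We prove an implicit function theorem for networks that controls their size, and treat all submodular projections of bounded treewidth (§5).
- We show that $n\log n$ is optimal, and that the condition on slopes in the implicit function theorem cannot be dropped for rational networks with short coefficients (§6).

## 2. Preliminaries

**Networks.** Write $x_+=\max(x,0)$. A **network** is a directed acyclic graph. Each non-input node computes either an affine function $u$ of its predecessors, with constant coefficients, or $u_+$. In the second case it is a ReLU node with **argument** $u$. The **size** counts nodes and wires, and the **depth** is the length of a longest path. Arithmetic is exact.

The operations $\min$ and $\max$ have constant size. So does clipping to an interval $J=[l,h]$,
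$$\operatorname{clip}_J(x)=\min(\max(x,l),h).$$
Sorting $n$ numbers takes size $O(n\log n)$ and depth $O(\log n)$ (Ajtai et al., 1983).

**Soft operators.** Let $s(z)$ be the vector $z$ sorted in descending order, let $\sigma(z)$ be a sorting permutation, and let $\rho=(n,\dots,1)$. The permutahedron of $w$ is the convex hull of the permutations of $w$. We write $P(z,w)$ for the Euclidean projection of $z$ onto it. The **soft sort** and **soft rank** are
$$s_\varepsilon(\theta)=P(\rho/\varepsilon,\theta),\qquad r_\varepsilon(\theta)=P(-\theta/\varepsilon,\rho).$$
The **isotonic regression** of $y$ with weights $\omega_i>0$ is
$$\operatorname{iso}_\omega(y)=\operatorname*{argmin}_{v_1\ge\dots\ge v_n}\sum_i\omega_i(v_i-y_i)^2 .$$
We omit $\omega$ when all weights equal one. Blondel et al. (2020, Proposition 3) show that
$$P(z,w)=z-\operatorname{iso}\big(s(z)-s(w)\big)_{\sigma^{-1}(z)}. \tag{1}$$

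## 3. Binary search as a continuous operation

Call $\varphi\colon\mathbb R\to\mathbb R$ **steep** if it is continuous and $\varphi(t)-\varphi(t')\ge t-t'$ whenever $t\ge t'$. It then has a unique root $t^\star$. A **bracket** is an interval $[l,h]$ containing $t^\star$, possibly a single point. It **avoids** $c$ if $c\le l$ or $c\ge h$.

Ordinary bisection replaces an endpoint by the test point $c$, and jumps when $\varphi(c)$ changes sign. The following three operations do not jump.

> **Lemma 1. Continuous bisection**
>
> Let $\varphi$ be steep and let $J=[l,h]$ be a bracket.
>
> 1. **Cut.** For every $c\in\mathbb R$, the interval
> $$\big[\max(l,\;c-\varphi(c)_+),\ \min(h,\;c+(-\varphi(c))_+)\big]$$
> is a bracket inside $J$ that avoids $c$.
>
> 2. **Fold.** Let $c_1\le\dots\le c_{2m+1}$, and suppose that $J$ avoids $c=c_{m+1}$. Set
> $$c'_i=\operatorname{clip}_J(c_i)+\operatorname{clip}_J(c_{m+1+i})-\operatorname{clip}_J(c),\qquad i=1,\dots,m.$$
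> Then $c'$ is sorted, and a bracket inside $J$ that avoids every $c'_i$ avoids every $c_i$. Moreover, on $J$,
> $$\sum_{i=1}^{2m+1}(t-c_i)_+=\sum_{i=1}^{m}(t-c'_i)_+ +(m+1)(t-c)_+ +\text{const}. \tag{2}$$
>
> 3. **Finish.** Let $\Lambda\subset(0,\infty)$ be finite and nonempty. If $J$ is a point, or if $\varphi$ is affine on $J$ with slope in $\Lambda$, then
> $$t^\star=\max_{\kappa\in\Lambda}\ \min\Big(l-\frac{\varphi(l)}{\kappa},\ h-\frac{\varphi(h)}{\kappa}\Big). \tag{3}$$

See §A.1 for the proof. The cut is an interval Newton step (Moore, 1966) with slope enclosure $[1,\infty)$. The fold keeps the relevant half of a list without ever computing which half that is. The last formula divides by a slope that is also never computed.

**Searching a sorted list.** Given $m$ sorted points, we repeat the last one until the length has the form $2^L-1$. We then alternate cuts at the middle point with folds. This gives a bracket avoiding all the points, using $O(\log(m+1))$ evaluations of $\varphi$ and additional size $O(m)$.

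**Sums of hinges.** Identity (2) lets the description of $\varphi$ shrink with the list, as in the breakpoint search of Brucker (1984). The evaluations then have linear total cost.

> **Lemma 2. Roots in linear size**
>
> Fix integers $m\ge2$ and $0\le\beta\le m+1$. Consider inputs consisting of $\gamma\in\mathbb R$ and sorted lists $a,b$ of fixed lengths at most $m$. There is a network of size $O(m)$ and depth $O(\log m)$ that returns the root of
> $$\varphi(t)=\gamma+\beta t+\sum_i(t-a_i)_+-\sum_j(t-b_j)_+$$
> whenever $\varphi$ is steep.

The construction is given in §A.2.

## 4. Branch-free sorting and ranking

To implement (1), we must solve an isotonic regression and then undo the sorting permutation.

**Merging two fits.** We use divide and conquer. The next lemma is a form of the classical merge of two convex hulls along a common tangent (Preparata and Hong, 1977).

> **Lemma 3. Merging is root finding**
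>
> Fix $j\in[n]$. Let $(a_i)_{i<j}$ and $(b_i)_{i>j}$ be the weighted isotonic regressions of $(y_i)_{i<j}$ and $(y_i)_{i>j}$. Let $t^\star$ be the root of the steep function
> $$\varphi(t)=t-y_j+\sum_{i<j}\frac{\omega_i}{\omega_j}(t-a_i)_+-\sum_{i>j}\frac{\omega_i}{\omega_j}(b_i-t)_+ .$$
> Then $\operatorname{iso}_\omega(y)=\big(\max(a,t^\star),\ t^\star,\ \min(b,t^\star)\big)$.

We verify this in §A.3. As an example, take $y=(0,3,1)$, unit weights and $j=2$. Since $\varphi(0)=-4$, the interval $[0,4]$ is a bracket. Cutting at $b_3=1$ gives $[1,2]$. Formula (3) with $\Lambda=\{1,2,3\}$ returns $\max(1,\frac32,\frac43)$, so the fit is $(\frac32,\frac32,1)$.

**Undoing the sort.** A network cannot compute $\sigma(z)$. It can nevertheless send values backwards through a sorting network, provided that close keys carry close values.

> **Lemma 4. Unsorting**
>
> 1. Fix $C>0$. There is a network of size $O(n\log n)$ and depth $O(\log n)$ that maps $z$ and $(\psi(s_i(z)))_i$ to $(\psi(z_i))_i$, for every $C$-Lipschitz function $\psi$ on $\{z_1,\dots,z_n\}$.
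> 2. For $a,y\in\mathbb R^n$, all the sums $\sum_i(y_j-a_i)_+$ can be computed within the same size and depth. The same holds for shorter vectors.

The proof is in §A.4. Combining these lemmas gives our first main result.

> **Theorem 1. Exact networks for soft sorting and ranking**
>
> The maps $y\mapsto\operatorname{iso}(y)$ and $(z,w)\mapsto P(z,w)$ are computed exactly, on all real inputs, by networks of size $O(n\log n)$ and depth $O(\log^2n)$. The coefficients are rationals with $O(\log n)$ bits. The same size and depth suffice for $s_\varepsilon$ and $r_\varepsilon$, for every $\varepsilon>0$.

See §A.5. Choosing $w=(1,\dots,1,0,\dots,0)$ covers sparsemax (Martins and Astudillo, 2016) and the Euclidean top-$k$ operator.

**Differentiation.** Backpropagation through these networks returns exact Jacobian products at almost every input, in $O(n\log n)$ operations. This holds for any convention on the derivative of the ReLU at zero, and also when $z$ or $w$ is held fixed (§A.5).

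**Entropic regularization.** The entropic operator $P_E$ of Blondel et al. is not piecewise linear, so it needs further primitives. Allow products, $\exp$, $\log$, and the following continuous function of nonnegative arguments:
$$\operatorname{sec}(\delta,p,q)=\frac{\delta p}{\max(p+q,\delta)},\qquad \operatorname{sec}(0,0,0)=0 .$$
Then $P_E$ is computed exactly by a fixed graph of size $O(n\log^2n)$ (§A.5).

## 5. Beyond the permutahedron

**Layers defined by an equation.** Suppose that a layer returns the solution $t$ of $g(x,t)=0$, where $g$ is an arbitrary network. Call a finite set $\Lambda$ a **slope set** for $g$ if, for every $x$, it contains the slopes of all linear pieces of $g(x,\cdot)$ and of every ReLU argument $u(x,\cdot)$.

> **Theorem 2. Implicit function theorem for networks**
>
> Let $g\colon\mathbb R^p\times\mathbb R\to\mathbb R$ be a network of size $S$ and depth $d$, strictly increasing in its last variable, with slope set $\Lambda$. Let $N=S+|\Lambda|$. The map $x\mapsto t^\star(x)$ defined by $g(x,t^\star(x))=0$ is computed exactly by a network of size $O(dN\log^2N)$ and depth $O(d^2\log^2N)$.

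The proof (§A.6) follows the plan of parametric search (Megiddo, 1983). It shrinks the bracket until one layer of ReLUs after another becomes affine on it. The new work is to do this continuously. Computing the zero of every argument with (3) would cost $S|\Lambda|$. We instead run one binary search per slope, and let all these searches share a single sorted table.

For example, suppose that a $(\max,+)$ dynamic program finds the best total score among a family of nonempty structures. Assume that each intermediate value is a maximum of sums of at most $n$ scores. Subtracting $t$ from every score and negating the output gives a network with slope set $\{-n,\dots,n\}$. Its root is the best length-normalized score.

**Submodular projections.** The permutahedron is an instance of a base polytope
$$\mathcal B(F)=\Big\{\mu\in\mathbb R^n:\ \sum_{i\in T}\mu_i\le F(T)\ \ \forall T\subseteq[n],\quad \sum_{i=1}^n\mu_i=F([n])\Big\},$$
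where $F$ is submodular and $F(\emptyset)=0$. Our method applies whenever the interactions in $F$ have small treewidth.

> **Theorem 3. Projections of bounded treewidth**
>
> Let $G$ be a graph on $[n]$ of treewidth at most $k$, with $k\ge1$. There is a network of size $2^{O(k)}n\log^2n$ and depth $O(k\log^2n)$ with the following property. Its inputs are $z\in\mathbb R^n$ and, for each clique $C$ of $G$, a table $F_C\colon2^C\to\mathbb R$ with $F_C(\emptyset)=0$. Whenever $F(T)=\sum_CF_C(T\cap C)$ is submodular, it returns the Euclidean projection of $z$ onto $\mathcal B(F)$.

The proof (§A.7) eliminates one vertex at a time, in the spirit of dynamic programming for total variation on trees (Kolmogorov et al., 2016). Each elimination is an instance of Lemma 2.

When $F$ is a directed cut function, $z$ minus the projection is the proximal point of $\sum_{ij}\lambda_{ij}(x_i-x_j)_+$. Theorem 3 therefore covers total variation denoising on chains, trees and series-parallel graphs, with the penalties $\lambda_{ij}$ as learnable inputs. Together with Theorem 1, it covers fusedmax attention (Niculae and Blondel, 2017).

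## 6. Lower bounds

For a network with rational coefficients, the **bit length** is the total number of bits in their numerators and denominators.

> **Proposition 1. Limits of branch-free computation**
>
> 1. For every $\varepsilon>0$, any network for $s_\varepsilon$ or $r_\varepsilon$ has at least $\log_2n!$ ReLU nodes.
> 2. For every power of two $K\ge2$, some network $g$ as in Theorem 2 has size $O(\log K)$, constant depth and slope set $[K]$, while every rational network for its root has bit length $\Omega(K)$.
> 3. For all large $n$, there are positive integer weights $\omega_i\le n^4$ such that every rational network for $\operatorname{iso}_\omega$ has bit length $\Omega(n^2\log n)$.

The proof is in §A.8. By the first item, the network size of soft sorting and ranking is $\Theta(n\log n)$. The third item is matched by the min-max formula, although PAV solves the same problem in $O(n)$ operations. So the quadratic formula is optimal for general weights. Theorem 1 can beat it because, with unit weights, the blocks of a fit have only $n$ possible total weights.

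## 7. Conclusion

Euclidean soft sorting and ranking are explicit layers of the same asymptotic size as a sorting network. The continuous search behind this result also removes the conditionals from scalar implicit layers and from submodular projections of bounded treewidth.

Our results concern exact arithmetic, and we make no claim about floating-point behavior or measured speed. The sorting network of Ajtai et al. has a large constant. Our isotonic regression network does not use it, and substituting the sort of Batcher (1968) gives size $O(n\log^2n)$ for $P$. We leave open whether isotonic regression has networks of linear size, and whether Theorem 2 extends to several unknowns.

# Appendix

## A. Proofs

### A.1. Proof of Lemma 1 (Continuous bisection)

**Cut.** If $\varphi(c)\ge0$, steepness gives $c-\varphi(c)\le t^\star\le c$. If $\varphi(c)\le0$, it gives $c\le t^\star\le c-\varphi(c)$. The cut intersects $J$ with this interval, which lies on one side of $c$. Taking $c=0$ also provides the **initial bracket** $[-\varphi(0)_+,\,(-\varphi(0))_+]$.

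**Fold.** If $h\le c$, then $c$ and all later entries are clipped to $h$, so $c'_i=\operatorname{clip}_J(c_i)$. If $c\le l$, then $c$ and all earlier entries are clipped to $l$, so $c'_i=\operatorname{clip}_J(c_{m+1+i})$. In both cases $c'$ is sorted and $J$ avoids the $m+1$ discarded entries. A retained entry in the interior of a sub-bracket is unchanged by clipping, which proves the second claim.

For (2), note that
$$(t-x)_+=(t-\operatorname{clip}_J(x))_+ +(l-x)_+\qquad\text{for } t\in J. \tag{4}$$
This handles the retained entries. If $h\le c$, the discarded hinges and $(t-c)_+$ vanish on $J$. If $c\le l$, each of them equals $t$ plus a constant on $J$.

**Finish.** The case of a point is immediate. Otherwise $\varphi(t)=\kappa_0(t-t^\star)$ on $J$, and the two terms in (3) are
$$t^\star-(1-\kappa_0/\kappa)(t^\star-l)\quad\text{and}\quad t^\star+(1-\kappa_0/\kappa)(h-t^\star).$$
For every $\kappa$, one of them is at most $t^\star$. For $\kappa=\kappa_0$, both equal $t^\star$. ∎

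### A.2. Proof of Lemma 2 (Roots in linear size)

Compute the initial bracket $[l,h]$. Pad both lists to a common length $2^L-1\le2m$ with copies of $\max(h,\max a,\max b)$. The added hinges vanish on the bracket.

We maintain a bracket $J=[l,h]$, the value $\varphi(l)$, and a formula $\Phi$ such that
$$\varphi(t)=\varphi(l)+\Phi(t)-\Phi(l)\qquad\text{for } t\in J. \tag{5}$$
The formula $\Phi$ consists of $\beta t$, the signed hinges of two sorted lists, and some stored hinges with fixed integer coefficients. Initially no hinge is stored. One step, applied to a list of length $2m'+1$, is as follows.

1. Clip the list to $J$. By (4), this preserves (5).
2. Evaluate $\varphi$ at the middle entry $c\in J$ using (5), and cut at $c$.
3. Evaluate $\varphi$ at the new left endpoint using (5).
4. Fold the list on the new bracket. Store the hinge $\pm(m'+1)(t-c)_+$, with the sign of that list.

By (2), the invariant (5) holds on the new bracket.

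We perform $L$ rounds, each with one step per list. In round $r$ there are at most $2r$ stored hinges, so the round has size $O(2^{L-r}+r)$ and constant depth. The total size is $O(m)$.

At the end both lists are empty, and the bracket avoids the breakpoints of all stored hinges. Hence $\varphi$ is affine on it. Every slope of $\varphi$ is an integer between $1$ and $2m+1$. We finish with (3) for $\Lambda=[2m+1]$, in size $O(m)$ and depth $O(\log m)$. All coefficients are integers of magnitude $O(m)$ or reciprocals of such integers. ∎

### A.3. Proof of Lemma 3 (Merging is root finding)

For a nonincreasing $v$, let $R_k=\sum_{i\le k}\omega_i(y_i-v_i)$. The KKT conditions say that $v=\operatorname{iso}_\omega(y)$ if and only if
$$R_n=0,\qquad R_k\le0\ \text{ for all }k,\qquad R_k=0\ \text{ whenever } v_k>v_{k+1}. \tag{6}$$
Let $v$ be the proposed vector, which is nonincreasing. Let
$$R^a_k=\sum_{i\le k}\omega_i(y_i-a_i),\qquad R^b_k=\sum_{j<i\le k}\omega_i(y_i-b_i)$$
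be the partial sums for the two fits. Since $R^a_{j-1}=R^b_n=0$, we have $R_n=-\omega_j\varphi(t^\star)=0$.

For $k<j$,
$$R_k=R^a_k-\sum_{i\le k}\omega_i(t^\star-a_i)_+\le0 .$$
If $v_k>v_{k+1}$, then $a_k>t^\star$, so the sum vanishes. Also $k=j-1$ or $a_k>a_{k+1}$, so $R^a_k=0$.

For $k\ge j$, using $R_n=0$,
$$R_k=R^b_k-\sum_{i>k}\omega_i(b_i-t^\star)_+\le0 .$$
If $v_k>v_{k+1}$, then $b_{k+1}<t^\star$, so the sum vanishes. Also $k=j$ or $b_k>b_{k+1}$, so $R^b_k=0$. Thus (6) holds. ∎

### A.4. Proof of Lemma 4 (Unsorting)

Run a sorting network on $z$, then visit its comparators in reverse order. Consider a comparator with inputs $a,b$, and suppose that we know $p=\psi(\min(a,b))$ and $q=\psi(\max(a,b))$. With $\eta=C(a-b)_+$,
$$\psi(a)=p+\operatorname{clip}_{[-\eta,\eta]}(q-p),\qquad \psi(b)=p+q-\psi(a).$$
Indeed, if $a\le b$ then $\eta=0$, and if $a>b$ then $|q-p|\le\eta$. Each comparator costs constant size and depth, which proves the first claim.

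For a vector $c$ of length at most $2n$, let $\psi_c(t)=\sum_i(t-c_i)_+$. This function is $2n$-Lipschitz. At the $k$-th smallest entry $c_{(k)}$, it equals $kc_{(k)}-\sum_{i\le k}c_{(i)}$. Prefix sums take linear size and logarithmic depth. The first claim then gives every $\psi_c(c_j)$ in its original position. Apply this to the concatenation $(a,y)$ and to $y$. The required sums are $\psi_{(a,y)}(y_j)-\psi_y(y_j)$. ∎

### A.5. Proof of Theorem 1 (Exact networks for soft sorting and ranking)

**Isotonic regression.** Apply Lemma 3 recursively, with $j=\lceil n/2\rceil$ and unit weights. The fits $a$ and $b$ are already sorted, and reversing a list is free. Since $(b_i-t)_+=(t-b_i)_+-t+b_i$, the function $\varphi$ has the form in Lemma 2 with $\beta=1+n-j$. A merge therefore has size $O(n)$ and depth $O(\log n)$. The recursion has size $O(n\log n)$ and depth $O(\log^2n)$.

**Projection.** Sort $z$ and $w$. Set $s=s(z)$, $y=s-s(w)$ and $v=\operatorname{iso}(y)$. If $v_k>v_{k+1}$, then (6) gives $R_k=0$ and $R_{k-1},R_{k+1}\le0$. Hence
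$$v_k\le y_k\quad\text{and}\quad v_{k+1}\ge y_{k+1}. \tag{7}$$
Since $y_k-y_{k+1}\le s_k-s_{k+1}$, we obtain $0\le v_k-v_{k+1}\le s_k-s_{k+1}$ for all $k$. So $\psi(s_k)=v_k$ defines a 1-Lipschitz function on the entries of $z$, including when there are ties. By (1), $P(z,w)_i=z_i-\psi(z_i)$, which Lemma 4 computes. ∎

**Differentiation.** Up to a null set, the input space of any network is a finite union of open polyhedra with the following property. On each of them, every ReLU argument is affine, and is positive, negative or identically zero. By induction along the graph, the chain rule gives the true derivative of every node there. In the third case the incoming derivative is zero, so the convention at zero has no effect. Fixing $z$ or $w$ gives another network, to which the same argument applies.

**Entropic regularization.** Let $w$ be sorted. By Blondel et al. (2020, Proposition 3), $P_E$ is given by (1) with the isotonic regression replaced by
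$$v=\operatorname*{argmin}_{v_1\ge\dots\ge v_n}\sum_i\big(e^{s_i-v_i}+e^{w_i}v_i\big).$$
Let $\omega=e^w$, $y=e^{s-w}$ and $u=\operatorname{iso}_\omega(y)>0$. At $\log u$, the $i$-th coordinate of the negative gradient is $\omega_i(y_i-u_i)/u_i$. The vector $u$ is constant on blocks at whose ends $R$ vanishes, so the partial sums of these coordinates are $R_k/u_k$. The KKT conditions thus follow from (6), and $v=\log u$. Taking logarithms in (7), applied to $u$, shows that Lemma 4 again undoes the sort.

It remains to compute $u$. In Lemma 3 we have $\omega_i/\omega_j=e^{w_i-w_j}$, so one evaluation of $\varphi$ has linear size. Search the lists $a$ and $b$ as in §3, with $O(\log n)$ evaluations. Then $\varphi$ is affine on the final bracket, and $\varphi(h)-\varphi(l)\ge h-l$. Therefore
$$t^\star=l+\operatorname{sec}\big(h-l,\,-\varphi(l),\,\varphi(h)\big).$$
The recursion has size $O(n\log^2n)$.

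### A.6. Proof of Theorem 2 (Implicit function theorem for networks)

Replace $\Lambda$ by $\Lambda\cup(-\Lambda)$, and let $\Lambda_+$ be its set of positive elements. Fix $x$ and omit it from the notation. The function $\varphi=g/\min\Lambda_+$ is steep.

We start from the initial bracket and modify it only by cuts, evaluating $\varphi$ with fresh copies of $g$. It therefore remains a bracket whatever the test points are. If it ever becomes a point, it stays so, and (3) returns $t^\star$. For the analysis we may thus assume that all brackets have positive width.

The **level** of a ReLU node is the largest number of ReLU nodes on a path ending at it. Suppose that all ReLU nodes below some level are affine on the current bracket $J_0$. The arguments at that level are then affine on $J_0$. We construct a sub-bracket on which none of them takes both signs. After at most $d$ such stages, $g$ is affine on the bracket and (3) applies.

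**One sorted list per slope.** List the arguments at this level and their negatives. Repeat entries until there are $m=2^L-1=O(S)$ of them. On $J_0$, write them as $u_i(t)=\kappa_it-b_i$ with $\kappa_i\in\Lambda$. For the analysis only, number them in lexicographic order of $(\kappa_i,b_i)$. For $\kappa\in\Lambda_+$, define
$$c_{\kappa,i}=\begin{cases}-\infty&\text{if }\kappa_i<\kappa,\\ b_i/\kappa&\text{if }\kappa_i=\kappa,\\ +\infty&\text{if }\kappa_i>\kappa.\end{cases}$$
This is nondecreasing in $i$. It suffices to avoid every $c_{\kappa,i}$, since these include the zeros of all nonconstant arguments.

**One table for all the lists.** Let $A=\max\Lambda$. Let $\Delta$ be the least distance between distinct elements of $\Lambda$, and set $M=A/\Delta$. Given a bracket $J=[l,h]\subseteq J_0$ of width $\delta$, compute the keys
$$z_i=M\big(u_i(h)-u_i(l)\big)+\operatorname{clip}_{[0,A\delta]}\big(-u_i(l)\big)=M\kappa_i\delta+\operatorname{clip}_{[0,A\delta]}(b_i-\kappa_il).$$
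Distinct slopes change the first term by at least $A\delta$, so $z_1\le\dots\le z_m$. A sorting network therefore produces the keys in this order. Moreover,
$$\operatorname{clip}_J(c_{\kappa,i})=\operatorname{clip}_J\Big(l+\frac{z_i-M\kappa\delta}{\kappa}\Big). \tag{8}$$
To check this, consider the fraction in each case.

- If $\kappa_i<\kappa$, it is at most $0$.
- If $\kappa_i>\kappa$, it is at least $A\delta/\kappa\ge\delta$.
- If $\kappa_i=\kappa$, it is $c_{\kappa,i}-l$ clipped to an interval containing $[0,\delta]$.

**Reading the table.** Let $C=2MA+A$, so that $z_m-z_1\le C\delta$. Define
$$H(y)=z_1+C\sum_{j=1}^{m-1}\Big[(y-j\delta)_+-\Big(y-j\delta-\frac{z_{j+1}-z_j}{C}\Big)_+\Big].$$
At $y=i\delta$, the $j$-th summand is $0$ for $j\ge i$ and $(z_{j+1}-z_j)/C$ for $j<i$. Thus $H(i\delta)=z_i$.

Suppose that we hold a number $i_\kappa\delta$ for each $\kappa\in\Lambda_+$, with $i_\kappa\in[m]$. Two uses of Lemma 4, followed by (8), give all the values $\operatorname{clip}_J(c_{\kappa,i_\kappa})$. This takes size $O(N\log N)$ and depth $O(\log N)$.

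**Simultaneous searches.** We perform rounds $r=1,\dots,L$. In round $r$, the search for slope $\kappa$ probes the index
$$i_{\kappa,r}=2^{L-r}+\sum_{q<r}2^{L-q}e_{\kappa,q}, \tag{9}$$
where $e_{\kappa,q}\in\{0,1\}$ records the outcome of round $q$ as defined next. We rebuild the table on the current bracket $J$ and read
$$p_{\kappa,r}=\operatorname{clip}_J(c_{\kappa,i_{\kappa,r}})\qquad\text{for all }\kappa\in\Lambda_+ .$$
We sort these points and search them as in §3. This gives a bracket $[l',h']$ that avoids all of them. Since $l'<h'$, exactly one of the following holds for each $\kappa$.

- We have $p_{\kappa,r}\le l'$. Then $p_{\kappa,r}<h$, so $c_{\kappa,i_{\kappa,r}}\le l'$. Put $e_{\kappa,r}=1$.
- We have $p_{\kappa,r}\ge h'$. Then $p_{\kappa,r}>l$, so $c_{\kappa,i_{\kappa,r}}\ge h'$. Put $e_{\kappa,r}=0$.

The network never computes these bits. On any later bracket $J=[l,h]$ of width $\delta$, it computes
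$$e_{\kappa,q}\,\delta=h-\operatorname{clip}_J(p_{\kappa,q}).$$
By (9), this yields $i_{\kappa,r}\delta$, which is all that reading the table requires.

Let $B=\sum_{q\le r}2^{L-q}e_{\kappa,q}$. By induction, after round $r$ the entries $c_{\kappa,i}$ with $i\le B$ lie weakly to the left of the bracket. Those with $i\ge B+2^{L-r}$ lie weakly to its right. After round $L$, every entry is avoided.

**Cost.** A round uses $O(\log N)$ copies of $g$, a constant number of sorts and uses of Lemma 4, and size $O(|\Lambda|L)$ for (9). It has size $O(N\log N)$ and depth $O(d\log N)$. There are $O(d\log N)$ rounds in total. ∎

### A.7. Proof of Theorem 3 (Projections of bounded treewidth)

We use the following standard fact (Bach, 2013, Chapter 8). Let $F$ be submodular with $F(\emptyset)=0$, and let $x$ be $z$ minus its projection onto $\mathcal B(F)$. For every $t$, the set $\{i:x_i>t\}$ is the smallest minimizer of
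$$E_t(T)=F(T)+\sum_{i\in T}(t-z_i).$$
It follows that
$$\min_TE_t(T)=-\sum_i(x_i-t)_+ . \tag{10}$$
Indeed, both sides are continuous and piecewise linear, have derivative $\#\{i:x_i>t\}$ almost everywhere, and vanish for large $t$.

For disjoint $U,A\subseteq[n]$, consider the submodular function $T\mapsto F(T\cup A)-F(A)$ on subsets of $U$. Let $x^{U,A}\in\mathbb R^U$ be the vector associated as above with this function and $z_U$. It depends on $A$ only through the neighbors of $U$ in $A$. Our goal is $x^{[n],\emptyset}$.

**Adding one vertex.** Let $j\notin U\cup A$, $a=x^{U,A}$ and $b=x^{U,A\cup\{j\}}$. Let $E_t$ now denote the energy for the pair $(U\cup\{j\},A)$. Among sets without $j$, its smallest minimizer is $T_0=\{a>t\}$. Among sets with $j$, it is $T_1=\{b>t\}\cup\{j\}$.

Submodularity gives
$$E_t(T_0\cap T_1)+E_t(T_0\cup T_1)\le E_t(T_0)+E_t(T_1).$$
Since $E_t(T_0\cup T_1)\ge E_t(T_1)$, the set $T_0\cap T_1$ is also optimal among sets without $j$. Hence $T_0\subseteq T_1$ for all $t$, that is, $a\le b$.

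By (10), the difference $E_t(T_1)-E_t(T_0)$ equals
$$\varphi(t)=F(A\cup\{j\})-F(A)+t-z_j+\sum_{i\in U}\big[(a_i-t)_+-(b_i-t)_+\big].$$
This function is steep because $a\le b$. The smallest minimizer of $E_t$ is $T_1$ for $t<t^\star$ and $T_0$ for $t>t^\star$. Reading off the level sets gives
$$x^{U\cup\{j\},A}_j=t^\star,\qquad x^{U\cup\{j\},A}_i=\operatorname{clip}_{[a_i,b_i]}(t^\star)\quad\text{for } i\in U.$$
The summand in $\varphi$ equals $(t-a_i)_+-(t-b_i)_++a_i-b_i$. After sorting copies of $a$ and $b$, Lemma 2 computes $t^\star$. Given $F(A\cup\{j\})-F(A)$, this step has size $O((|U|+1)\log n)$ and depth $O(\log n)$.

**Order of elimination.** The graph $G$ has a rooted binary tree decomposition of depth $O(\log n)$ whose bags $B_\nu$ have at most $3k+3$ vertices (Bodlaender, 1988). Assign each vertex to the highest bag containing it. Let $U_\nu$ be the set of vertices assigned within the subtree of $\nu$. By the axioms of a tree decomposition, the neighbors of $U_\nu$ outside $U_\nu$ lie in $B_\nu$, and no edge joins the sets of two siblings.

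Working upwards, we compute $x^{U_\nu,A}$ for every $A\subseteq B_\nu\setminus U_\nu$. Start with the union $U$ of the children's sets. No clique meets two of these sets, so the energy splits. Each $x^{U,A}$ with $A\subseteq B_\nu$ is then a concatenation of vectors already computed. Next, add the vertices assigned to $\nu$ one at a time, for every subset $A$ of the remaining part of $B_\nu$. At the root we obtain $x^{[n],\emptyset}$.

**Cost.** Each vertex lies in $O(\log n)$ of the sets $U_\nu$, so $\sum_\nu|U_\nu|=O(n\log n)$. Each bag requires $2^{O(k)}$ steps, arranged in $O(k)$ successive groups. This gives the stated size and depth. Finally, $F(A\cup\{j\})-F(A)$ is a sum with two table entries for each clique containing $j$. There are at most $2^kn$ nonempty cliques, so these sums have total size $2^{O(k)}n$. ∎

### A.8. Proof of Proposition 1 (Limits of branch-free computation)

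Fixing which ReLU arguments are positive turns a network into an affine map. If the network is affine on an open set, then some such pattern occurs on a subset of positive measure. So every affine piece is the map of some pattern.

**First claim.** A network with $R$ ReLU nodes thus has at most $2^R$ distinct affine pieces. By (1), $P(z,w)=s(w)_{\sigma^{-1}(z)}$ whenever $s(z)-s(w)$ is nonincreasing. Hence $s_\varepsilon$ is the hard sort when consecutive sorted entries differ by less than $1/\varepsilon$. Likewise, $r_\varepsilon$ is the hard rank when they differ by more than $\varepsilon$. Each operator therefore has at least $n!$ distinct pieces.

**Denominators.** Let $D$ be the product of the denominators of all wire coefficients of a rational network. Its bit length is at least $\log_2D$. A Jacobian entry of an affine piece is a sum, over paths, of products of coefficients of distinct wires. So $D$ times any such entry is an integer.

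**Second claim.** Write $K=2^B$ and take
$$g(x,t)=t-x_0+\sum_{j=1}^{B}2^{j-1}(t-x_j)_+ .$$
Choose $x_1,\dots,x_B\in\{-1,1\}$, and choose $x_0$ so that the root is $0$. The slope $\kappa$ at the root can be any element of $[K]$, and $\partial t^\star/\partial x_0=1/\kappa$ nearby. Thus $D$ is a multiple of $\operatorname{lcm}(1,\dots,K)$, whose logarithm is $\Omega(K)$ by Chebyshev's estimate.

**Third claim.** For an interval $I\subseteq[n]$, let $W_I=\sum_{i\in I}\omega_i$. Consider the open set of vectors $y$ that are

- strictly increasing on $I$, with values in $(0,1)$;
- strictly decreasing and above $1$ to the left of $I$;
- strictly decreasing and below $0$ to the right of $I$.

By (6), the fit equals $\sum_{i\in I}\omega_iy_i/W_I$ on $I$. Hence $W_I$ divides $D\omega_i$ for $i\in I$, and
$$\log D\ge\log\operatorname{lcm}_I(W_I)-\sum_i\log\omega_i . \tag{11}$$

Draw the weights independently and uniformly from $[n^4]$. Let $T=n(n+1)/2$ be the number of intervals. For a prime power $q=p^j$, put $\lambda_q=\log p$, and let $X_q$ count the intervals with $q\mid W_I$. Then
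$$\log\operatorname{lcm}_I(W_I)\ge\sum_{q>n^3}\lambda_q\Big(X_q-\binom{X_q}{2}\Big),\qquad \sum_q\lambda_qX_q=\sum_I\log W_I .$$
The last sum has expectation at least $T(4\log n-1)$.

Conditionally on all but one of the weights in $I$, the event $q\mid W_I$ has probability at most $\pi_q=1/q+n^{-4}$. By Mertens' estimate $\sum_{q\le Q}\lambda_q/q=\log Q+O(1)$,
$$\mathbb E\sum_{q\le n^3}\lambda_qX_q\le T\big(3\log n+O(1)\big).$$
Of two distinct intervals, one contains an index that the other does not. So $q$ divides both sums with probability at most $\pi_q^2$. Since $W_I\le n^5$,
$$\mathbb E\sum_{q>n^3}\lambda_q\binom{X_q}{2}\le T^2\log(n^5)\sum_{n^3<q\le n^5}\big(q^{-2}+n^{-8}\big)=O(n\log n).$$
Therefore $\mathbb E\log\operatorname{lcm}_I(W_I)\ge T(\log n-O(1))$, and some choice of weights attains this bound. The subtracted term in (11) is at most $4n\log n$, so $\log D=\Omega(n^2\log n)$. ∎
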